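# A Short Proof of KL Convergence for Stein Variational Gradient Descent with Reweighted Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Anonymous (n.d.) on Stein Variational Gradient Descent (SVGD) in the population limit. The theorem states that, when a smoothing kernel is reweighted by $p_*(x)^{-1/2}p_*(y)^{-1/2}$, a smooth and warm trajectory approaches any prescribed KL neighborhood of a log-Sobolev target $p_*$ at a linear rate. The original proof combines an estimate of the kernel approximation error, a local log-Sobolev inequality and a stability argument in $\chi^2$ divergence. We replace all three by one elementary inequality for the inner product of a vector field with its own translate. This gives the stated bound at the stated bandwidth, and shows that the assumption $\chi^2(p_0)\le 1/4$ is unnecessary.

## 1 Introduction

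Sampling from a density $p_*=e^{-f_*}$ can be posed as minimizing the Kullback–Leibler (KL) divergence
$$H_{p_*}(p)=\int p\ln\frac{p}{p_*}.$$
For Langevin dynamics, a log-Sobolev inequality (LSI) bounds the dissipation of this objective from below and gives exponential decay (Vempala & Wibisono, 2019). SVGD (Liu & Wang, 2016) passes the descent direction through a kernel, so LSI no longer applies directly.

Much of the theory of SVGD therefore concerns the kernelized Stein discrepancy (Liu, 2017; Korba et al., 2020). Linear KL convergence follows from the Stein log-Sobolev inequality of Duncan et al. (2019), who also studied a one-dimensional kernel with the weight $p_*^{-1/2}$. Carrillo et al. (2024) proved that inequality for weighted kernels whose translation-invariant factor has a quadratically decaying Fourier transform. They also showed that it fails for the reweighted Gaussian kernel and a Gaussian target. Carrillo et al. (2026) studied the limit of vanishing bandwidth.

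Anonymous (n.d.), which we call *the source paper*, treats general smoothing kernels by allowing a small bias and assuming that the trajectory is regular. Its proof, the only one we know, runs through five lemmas. Most of the work goes into comparing the smoothed descent direction with the unsmoothed one in norm.

We estimate their inner product instead, using three known devices:

1. Chewi et al. (2020, Theorem 1) used the Poincaré inequality to prove KL decay for idealized SVGD, in which the kernel operator is the identity. Theirs is the closest earlier argument, and it is the zero-bandwidth case of ours.
2. Our identity (13) is an elementary instance of the ground state representation for nonlocal quadratic forms (Frank et al., 2008; Frank & Seiringer, 2008).
3. Pairing opposite shifts to cancel a first-order term is familiar from, for example, Pfister (1981).

Our contributions are the following:

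- We prove the main theorem of the source paper from a single lemma, using none of that paper's results.
- The same proof removes the closeness condition on the initialization and improves the constants. It also allows a bandwidth of order $\sqrt\epsilon$ instead of $\epsilon$.

## 2 Preliminaries

This section fixes the dynamics and records the standard facts that we use.

**Notations.** Integrals without limits are over $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathrm dx)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The target $p_*$ is normalized. To a positive probability density $p$ we associate
$$h=\frac p{p_*},\qquad w=\frac p{\sqrt{p_*}},\qquad s=\nabla\ln h,\qquad u=ws=\sqrt{p_*}\,\nabla h,$$
adding a subscript $t$ when $p=p_t$. Let $\chi^2(p)=\mathrm{Var}_{p_*}(h)$. The inequality $\ln h\le h-1$ and the definitions give
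$$H_{p_*}(p)\le\chi^2(p),\qquad \|w\|^2=1+\chi^2(p)=\int ph\le\sup h. \tag{1}$$

### 2.1 SVGD with a reweighted kernel

A smoothing kernel is an integrable function $\tilde k\ge0$. For a bandwidth $\sigma>0$, set
$$\tilde k_\sigma(z)=\sigma^{-d}\tilde k(z/\sigma),\qquad k(x,y)=p_*(x)^{-1/2}\,\tilde k_\sigma(x-y)\,p_*(y)^{-1/2}.$$
In the population limit, SVGD is the continuity equation
$$\partial_tp_t+\nabla\cdot(p_t\phi_t)=0,\qquad \phi_t=-\int k(\cdot,y)\,p_t(y)s_t(y)\,\mathrm dy=-p_*^{-1/2}\,(\tilde k_\sigma*u_t), \tag{2}$$
understood in the weak sense. Its usual dissipation identity (Liu, 2017) reads
$$-\frac{\mathrm d}{\mathrm dt}H_{p_*}(p_t)=\int u_t\cdot(\tilde k_\sigma*u_t)=\int\tilde k(z)\int u_t(x)\cdot u_t(x-\sigma z)\,\mathrm dx\,\mathrm dz. \tag{3}$$
The source paper obtains (3) by formal differentiation. For completeness, Appendix D verifies that under the assumptions below $t\mapsto H_{p_*}(p_t)$ is locally absolutely continuous and (3) holds for almost every $t$.

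### 2.2 Log-Sobolev and Poincaré inequalities

The target satisfies $\mu$-LSI, with $\mu>0$, if
$$\mathbb E_{p_*}[g^2\ln g^2]-\mathbb E_{p_*}[g^2]\ln\mathbb E_{p_*}[g^2]\le\frac2\mu\,\mathbb E_{p_*}|\nabla g|^2$$
for all $C^1$ functions $g\in L^2(p_*)$. Expanding around a constant function gives, for the same class of $g$, the Poincaré inequality
$$\mu\,\mathrm{Var}_{p_*}(g)\le\mathbb E_{p_*}|\nabla g|^2. \tag{4}$$
In turn, (4) implies that all moments of $p_*$ are finite. These two textbook facts (Bakry et al., 2014, Propositions 5.1.3 and 4.4.2) are the only results we quote.

## 3 KL Convergence of Reweighted SVGD

We work under the assumptions of the source paper.

- **[A₁]** $p_*$ satisfies $\mu$-LSI, and $f_*$ is $L$-smooth.
- **[A₂]** $f_t=-\ln p_t$ is $L$-smooth for every $t\ge0$.
- **[A₃]** $p_t\le\beta p_*$ for every $t\ge 0$, with a constant $\beta\ge1$.

**Theorem 3.1.** *Let $\epsilon>0$ and $C=\int\sqrt{p_*}$. Suppose that, for a constant $M\ge1$, the smoothing kernel satisfies*
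$$\int|z|^4\tilde k(z)\,\mathrm dz\le M,\qquad\Big|1-\int\tilde k\Big|\le\frac1{2\sqrt2}, \tag{5}$$
*and set*
$$\sigma=\min\left(1,\ \frac{\epsilon}{12LM\sqrt\beta}\Big(16Cd+\frac{9\beta Cd}{2M}+6\sqrt\beta L+3CL+\beta CL\Big)^{-1}\right). \tag{6}$$
*If $p_t$ solves (2) and [A₁]–[A₃] hold, then for all $t\ge0$*
$$H_{p_*}(p_t)\le\max\Big(0,\ H_{p_*}(p_0)-\frac{64\epsilon}\mu\Big)e^{-\mu t/16}+\frac{64\epsilon}\mu. \tag{7}$$
*Moreover,*
$$H_{p_*}(p_t)\le e^{-\mu t/2}H_{p_*}(p_0)+\frac{\epsilon}{6\mu}. \tag{8}$$

**Remark 1.** The bound (7) is Theorem 3.1 of the source paper, without its hypothesis $\chi^2(p_0)\le1/4$. We have made two of that paper's conventions explicit. It uses $\tilde k\ge0$ in its Eq. 50, and it imposes $M\ge1$ just before its Eq. 63. The latter excludes no kernel, since $M$ is only an upper bound. Remark 3 in Appendix D explains why (6) needs such a convention. The constant $C$ is finite by Cauchy–Schwarz and the finiteness of moments.

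## 4 A Translation Inequality for KL Convergence

We first locate the source of the length of the original argument, and then state the lemma that replaces it.

### 4.1 The cost of kernel approximation

The source paper starts from
$$\int u\cdot(\tilde k_\sigma*u)\ge\tfrac12\|u\|^2-\tfrac12\|u-\tilde k_\sigma*u\|^2$$
and estimates the last term through increments of $u=ws$. Increments of $s$ are harmless, because $s$ is Lipschitz. Increments of $w$ involve $\nabla\ln w$, which is unbounded. Controlling them leads to a case analysis and to weighted moment bounds for the scores, and brings in the constants $C$ and $d$.

### 4.2 Pairing opposite translations

By (3), it is enough to bound $\int u(x)\cdot u(x+a)\,\mathrm dx$ from below for each fixed $a$. This quantity is even in $a$. After polarization, its main term involves the translates of $w$ only through $w(x+a)+w(x-a)$, in which the unbounded first-order terms cancel.

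**Lemma 4.1.** *Suppose that $p_*$ satisfies (4), that $\ln p_*$ and $\ln p$ are $L$-smooth, and that $p/p_*$ is bounded. Then for every $a\in\mathbb R^d$,*
$$\int u(x)\cdot u(x+a)\,\mathrm dx\ \ge\ \mu\,\chi^2(p)-3L^2|a|^2\big(1+\chi^2(p)\big). \tag{9}$$

At $a=0$ this is the Poincaré inequality. Now put
$$m=\int\tilde k,\qquad \delta=3L^2\sigma^2\int|z|^2\tilde k(z)\,\mathrm dz. \tag{10}$$
Inserting (9) with $a=-\sigma z$ into (3) gives
$$\frac{\mathrm d}{\mathrm dt}H_{p_*}(p_t)\le-m\mu\,\chi^2(p_t)+\delta\big(1+\chi^2(p_t)\big). \tag{11}$$
Appendix B proves the lemma, and Appendix C reads the theorem off (11).

## 5 Conclusions

The KL convergence theorem for reweighted SVGD follows from one fact: for log-smooth densities, translating one factor in the Poincaré inequality by $a$ costs only $O(|a|^2)$. As in the source paper, the result concerns trajectories that satisfy [A₂] and [A₃]. We do not address their existence or the propagation of these conditions from the initial datum.

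## References

Anonymous. Local KL convergence rate for Stein variational gradient descent with reweighted kernel. Manuscript under double-blind review, n.d.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020. arXiv:2006.02509.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894, 2019.

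R. L. Frank, E. H. Lieb, and R. Seiringer. Hardy–Lieb–Thirring inequalities for fractional Schrödinger operators. *J. Amer. Math. Soc.*, 21, 2008. arXiv:math/0610593.

R. L. Frank and R. Seiringer. Non-linear ground state representations and sharp Hardy inequalities. *J. Funct. Anal.*, 255, 2008. arXiv:0803.0503.

A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 79, 1981.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

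## A Comparison of the Two Proofs

Table 1: The steps between the dissipation identity and Grönwall's lemma. Numbers in the middle column refer to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Handle the kernel | Lemma 4.3, Eqs. 47–64, with four case estimates | Identity (13) and two pointwise bounds |
| Bound weighted moments of the scores | Lemmas B.1 and B.2 | Not needed |
| Bound KL by $\lVert u\rVert^2$ | Lemma 4.2, for $\chi^2\le1/2$ | Poincaré inequality |
| Keep $\chi^2(p_t)\le1/2$ | Lemma C.1 | Not needed |

The new proof also avoids two steps that are incomplete as written. The second inequality in Eq. 55 of the source paper bounds a product $A^2B^2$ by $A^2/(2\sigma)+\sigma B^2/2$, although the stated justification bounds only $|AB|$. Its Lemma C.1 covers small $\epsilon$ and times of order $\ln(1/\epsilon)$, whereas (7) concerns all $\epsilon$ and $t$.

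## B Proof of the Lemma in Section 4

*Proof of Lemma 4.1.* We first recall why $\mu\le L$, which is the Cramér–Rao argument. Take expectations under $p_*$. Integration by parts gives $\mathbb E[(x_1-\mathbb Ex_1)\,\partial_1f_*]=1$ and $\mathbb E(\partial_1f_*)^2=\mathbb E\,\partial_1^2f_*\le L$. By Cauchy–Schwarz and (4),
$$1\le\mathrm{Var}(x_1)\,\mathbb E(\partial_1f_*)^2\le L/\mu. \tag{12}$$

For a function $g$, write $g_\pm(x)=g(x\pm a)$. All integrals below converge absolutely, because $s$ grows at most linearly and $w\le(\sup h)\sqrt{p_*}$ gives $(1+|x|)w\in L^2$.

Multiply the identity $2\,s\cdot s_+=|s|^2+|s_+|^2-|s_+-s|^2$ by $ww_+/2$ and integrate. A translation turns $\int ww_+|s_+|^2$ into $\int w_-w|s|^2$, so
$$\int u\cdot u_+=\int\frac{w_++w_-}2\,w|s|^2-\frac12\int ww_+\,|s_+-s|^2. \tag{13}$$

The function $\ln w=\ln p-\frac12\ln p_*$ is $\frac32L$-smooth, so $\ln w_++\ln w_-\ge2\ln w-\frac32L|a|^2$. The field $s$ is $2L$-Lipschitz. Hence, pointwise,
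$$\frac{w_++w_-}2\ge\sqrt{w_+w_-}\ge e^{-L|a|^2}w,\qquad |s_+-s|\le2L|a|.$$
Insert these bounds in (13) and use $\int ww_+\le\|w\|^2$ to get
$$\int u\cdot u_+\ge e^{-L|a|^2}\|u\|^2-2L^2|a|^2\|w\|^2.$$

By (4), $\|u\|^2=\mathbb E_{p_*}|\nabla h|^2\ge\mu\chi^2(p)$. By (1), $\|w\|^2=1+\chi^2(p)$. By (12), $\mu e^{-L|a|^2}\ge\mu-\mu L|a|^2\ge\mu-L^2|a|^2$. Together these give (9). ∎

## C Proof of the Main Theorem in Section 3

*Proof of Theorem 3.1.* By (5), $\frac12\le m\le 2$. Cauchy–Schwarz and $M\ge1$ give $\int|z|^2\tilde k\le\sqrt{mM}\le2M$. Keeping only the term $6\sqrt\beta L$ in (6), we have
$$\sigma^2\le\sigma\le\frac{\epsilon}{72L^2M\beta},$$
so $\delta\beta\le\epsilon/12$ by (10).

By (1) and [A₃], $\chi^2(p_t)\ge H_{p_*}(p_t)$ and $1+\chi^2(p_t)\le\beta$. Thus (11) yields
$$\frac{\mathrm d}{\mathrm dt}H_{p_*}(p_t)\le-\frac\mu2H_{p_*}(p_t)+\frac\epsilon{12}\le-\frac\mu{16}\Big(H_{p_*}(p_t)-\frac{64\epsilon}\mu\Big).$$
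Grönwall's lemma turns the first bound into (8) and the second into (7). ∎

**Remark 2 (a larger bandwidth).** The derivation of (11) uses LSI only through (4). It uses neither the value of $\beta$ nor a fourth moment of $\tilde k$. So assume only (4), the $L$-smoothness of $f_*$ and $f_t$, and that $p_t/p_*$ is bounded on each bounded time interval. If $m\ge\frac12$ and
$$\sigma^2\le\frac{\min(\epsilon,\mu/4)}{3L^2\int|z|^2\tilde k},$$
then the right side of (11) is at most $-\frac\mu4\chi^2(p_t)+\epsilon$. Hence $H_{p_*}(p_t)\le e^{-\mu t/4}H_{p_*}(p_0)+4\epsilon/\mu$, at a bandwidth that involves neither $\beta$ nor $C$.

## D Two Points Left Implicit in the Source Paper

### D.1 Regularity in the dissipation identity

A weak solution of (2) is a jointly measurable family of probability densities such that
$$\int v\,(p_t-p_0)=\int_0^t\!\!\int\nabla v\cdot j_\tau\,\mathrm dx\,\mathrm d\tau\qquad\text{for all }t\ge0,\ v\in C_c^\infty,$$
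where $j_t=p_t\phi_t=-w_t\,(\tilde k_\sigma*u_t)$. We verify (3) for every such solution under [A₁]–[A₃]. Let $r=1+|x|$, and let $\lesssim$ hide constants depending only on $p_*$, $L$ and $\beta$.

Since $\int p_t\nabla f_t=0$, we have $|\nabla f_t(0)|\le L\int|x|p_t\lesssim1$. Hence $|s_t|+|\nabla\ln w_t|\lesssim r$ and $|\ln h_t-\ln h_t(0)|\lesssim r^2$. Averaging the last bound against $p_t$ and using $0\le H_{p_*}(p_t)\le\ln\beta$ gives $|\ln h_t(0)|\lesssim1$. Since $w_t\le\beta\sqrt{p_*}$ and $s_t$ is $2L$-Lipschitz, we obtain
$$|\ln h_t|\lesssim r^2,\qquad w_t+|\nabla w_t|+|u_t|+|\nabla u_t|\lesssim r^2\sqrt{p_*}. \tag{14}$$

All moments of $p_*$ are finite. So $u_t$, and with it $\tilde k_\sigma*u_t$, is bounded in the Sobolev space $H^1$ uniformly in $t$. By Cauchy–Schwarz,
$$\sup_t\int r^2\big(|j_t|+|\nabla\cdot j_t|\big)<\infty. \tag{15}$$

The weak equation now says that $p_t=p_0-\int_0^t\nabla\cdot j_\tau\,\mathrm d\tau$ almost everywhere. For almost every $x$, the right side is locally absolutely continuous in $t$, and by (14) it stays in a compact subset of $(0,\infty)$. The chain rule, Fubini's theorem and integration by parts give
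$$H_{p_*}(p_t)-H_{p_*}(p_0)=-\int_0^t\!\!\int(1+\ln h_\tau)\,\nabla\cdot j_\tau\,\mathrm dx\,\mathrm d\tau=\int_0^t\!\!\int s_\tau\cdot j_\tau\,\mathrm dx\,\mathrm d\tau.$$
The bounds (14) and (15) justify Fubini's theorem. They also show that $(1+\ln h_\tau)j_\tau$ and its divergence are integrable, so there is no boundary term. Since $s_\tau\cdot j_\tau=-u_\tau\cdot(\tilde k_\sigma*u_\tau)$, this proves (3). ∎

### D.2 The convention $M\ge1$

**Remark 3.** If arbitrarily small $M$ were allowed, (6) could return a kernel much wider than the target. Take $d=1$, fix $L_1\ge2$ and $\beta\ge\sqrt2$, and let $\mu\to\infty$ with
$$p_*=\mathcal N(0,\mu^{-1}),\quad p_0=\mathcal N(0,\tfrac12\mu^{-1}),\quad\tilde k=\mathcal N(0,\mu^{-3/4}),\quad M=3\mu^{-3/2},\quad L=L_1\mu.$$
Then $\chi^2(p_0)=2/\sqrt3-1<1/4$, and $H_0=H_{p_*}(p_0)>0$ does not depend on $\mu$. Choose $\epsilon=\mu H_0/128$. Since $C\asymp\mu^{-1/4}$, the second entry in (6) is of order $\mu^{1/4}$, so $\sigma=1$ for large $\mu$.

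Consider any solution from $p_0$ that satisfies [A₂] and [A₃]. Applying (14) in the variable $\sqrt\mu\,x$ gives $\|u_t\|_{L^1}^2=O(\mu^{1/2})$. The dissipation (3) is therefore at most $(\sup\tilde k)\,\|u_t\|_{L^1}^2=O(\mu^{7/8})$.

At $t=16/\mu$ this leaves $H_{p_*}(p_t)\ge H_0-O(\mu^{-1/8})$, while (7) would require $H_{p_*}(p_t)\le\frac12(1+e^{-1})H_0$. So for large $\mu$, no such solution satisfies (7).
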